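\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A short proof of the core criterion\\ for $3$-distant convex games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bando, Hirai, Imamura, and Mizutani proved that a $3$-distant convex game has a nonempty core exactly when the worth of the grand coalition is at least the sum of the individual worths and at most the sum of the marginal contributions to the grand coalition. We prove this theorem in about a page, directly from the definitions. The argument rests on one transfer between two players, and needs neither linear programming duality nor induction on the number of players. We then deduce from the theorem a simple algorithm that finds a core allocation of a $3$-distant convex game, when there is one, with quadratically many operations.
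\end{abstract}

\section{Introduction}

A basic question about a transferable-utility (TU) game is whether its core is nonempty. For general games, the answer of \citet{Bondareva1963} and \citet{Shapley1967} involves an inequality for every balanced collection of coalitions. No test is needed for a \emph{convex} game, that is, a game $(N,v)$ in which
\begin{equation}\label{eq:convex}
v(S\cup T)+v(S\cap T)\ge v(S)+v(T)
\end{equation}
for all $S,T\subseteq N$. Such a game always has a core allocation \citep{Shapley1971}.

A game is \emph{$3$-distant convex} if \eqref{eq:convex} holds whenever $S$ and $T$ differ in at least three players. Its core can be empty. However, \citet{Bando2026a} showed that nonemptiness depends only on the coalitions of sizes $1$, $n-1$, and $n$, where $n=|N|$. They gave two proofs, each several pages long. Is there a direct reason why the other sizes play no role?

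We first give such a reason, and with it a short proof of their full theorem (Theorem~\ref{thm:main}). Divide $v(N)$ so that the greatest excess of a coalition is as small as possible and is attained by as few coalitions as possible. If this excess is positive, take a largest coalition attaining it. A transfer between two players shows that any member can be exchanged for any outsider without changing the excess. Hence \emph{all} coalitions of that size attain the greatest excess, and $3$-distant convexity allows this only for the sizes $1$ and $n-1$.

Second, we show that no separate constructive proof is needed to compute a core allocation. For a $3$-distant convex game with a nonempty core, applying Theorem~\ref{thm:main} to reduced games gives an algorithm with the same $O(n^2)$ bound as that of \citet{Bando2026a} (Theorem~\ref{thm:alg}). The proof of Theorem~\ref{thm:main} does not depend on this part.

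After a discussion of earlier work, we fix notation in Section~\ref{sec:model}, prove both results in Section~\ref{sec:main}, and close in Section~\ref{sec:conclusion}.

\subsection{Related literature}

The notion of $3$-distant convexity comes from \citet{Mizutani2024}, and Theorem~\ref{thm:main} is due to \citet{Bando2026a}. Their two proofs are the only earlier ones we know. The first passes to a dual linear program, uncrosses an optimal solution by Claim~3.2 of \citet{Mizutani2024}, and restricts its support by a counting inequality and two further modifications. The second is an induction on $n$ with three cases, each with its own construction and verification. For the subclass of $2/3$-convex games, \citet{Bando2026b} find a marginal worth vector in the core. That approach cannot give Theorem~\ref{thm:main}, since a nonempty core of a $3$-distant convex game need not contain such a vector \citep[Section~3.2]{Bando2026a}.

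Our tools are classical. Comparing excesses between two players is the idea behind the kernel of \citet{Davis1965}, and our transfer is the one used to show that the nucleolus lies in the kernel \citep{Schmeidler1969}. For convex games, \citet{Maschler1972} combined this comparison with unions and intersections of coalitions of greatest excess. Step~1 of our proof is a primal counterpart of Mizutani's uncrossing claim. What we add is the observation that, under $3$-distant convexity, these tools force all coalitions of one size to have the same excess.

The algorithm uses the reduced games of \citet{Davis1965}. Parts (a) and (b) of Lemma~\ref{lem:reduced} adapt familiar properties of these games; see \citet{Maschler1972} and \citet{Peleg1986}. Paying marginal contributions in successive reduced games is the construction of reduced marginal worth vectors by \citet{Nunez1998,Nunez2003}. We add a final step for the case in which such a payment is too large.

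\section{Model}\label{sec:model}

A \emph{TU game} $(N,v)$ consists of a player set $N=\{1,\dots,n\}$, with $n\ge1$, and a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. For an \emph{allocation} $x\in\mathbb{R}^N$, write $x(S)=\sum_{i\in S}x_i$. We call $x$ \emph{efficient} if $x(N)=v(N)$. The \emph{excess} of $S\subseteq N$ at $x$ is $v(S)-x(S)$. The \emph{core} consists of the efficient allocations at which no set has positive excess. The marginal contribution of player $i$ to the grand coalition is
\[
M_i(v)=v(N)-v(N\setminus\{i\}).
\]

\begin{definition}[\citealp{Mizutani2024}]
A TU game is \emph{$3$-distant convex} if \eqref{eq:convex} holds whenever the symmetric difference $S\triangle T$ has at least three elements.
\end{definition}

\begin{example}\label{ex:three}
Let $n=3$ and $v(N)=1$, and give every singleton the worth $a$ and every pair the worth $b$. Only complementary sets differ in three players, so the game is $3$-distant convex exactly when $a+b\le1$. By symmetry, the core is nonempty exactly when it contains the equal division, that is, when $a\le1/3$ and $b\le2/3$. Thus $(a,b)=(1,0)$ and $(a,b)=(0,1)$ give $3$-distant convex games with empty cores.
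\end{example}

\section{Main results}\label{sec:main}

\subsection{A necessary and sufficient condition}

The two games in Example~\ref{ex:three} display the only two obstacles to a nonempty core.

\begin{theorem}[\citealp{Bando2026a}, Theorem~1]\label{thm:main}
A $3$-distant convex game $(N,v)$ has a nonempty core if and only if
\begin{equation}\label{eq:cond}
\sum_{i\in N}v(\{i\})\ \le\ v(N)\ \le\ \sum_{i\in N}M_i(v).
\end{equation}
\end{theorem}

\citet{Bando2026a} take the left inequality as a standing assumption. They write the right one as $v(N)\ge\frac1{n-1}\sum_{i\in N}v(N\setminus\{i\})$, which is equivalent to it for $n\ge2$.

\begin{proof}
Every core allocation $x$ satisfies
\begin{equation}\label{eq:box}
v(\{i\})\ \le\ x_i=v(N)-x(N\setminus\{i\})\ \le\ M_i(v)\qquad\text{for all }i\in N.
\end{equation}
Summing over $i$ gives \eqref{eq:cond}.

Conversely, assume \eqref{eq:cond}. Call a subset of $N$ \emph{critical} at an allocation if its excess is the greatest among all subsets of $N$. Choose an efficient $x$ that minimizes the greatest excess and, subject to this, has the fewest critical sets. The minimum exists because the greatest excess is continuous, and the efficient allocations at which it is at most $c$ satisfy $x_i\ge v(\{i\})-c$ for all $i$ and so form a compact set.

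Write $e(S)=v(S)-x(S)$ and $\mu=\max_{S\subseteq N}e(S)$. If $\mu\le0$, then $x$ is in the core. Suppose that $\mu>0$, and let $t$ be the largest size of a critical set. Since $e(\emptyset)=e(N)=0$, we have $1\le t\le n-1$.

\medskip
\noindent\textbf{Step 1.} \emph{If $S$ and $T$ are critical, $|T|=t$, and $S\not\subseteq T$, then $|S\triangle T|\le2$.}

Otherwise \eqref{eq:convex} applies to $S$ and $T$, and gives
\[
e(S\cup T)\ \ge\ e(S)+e(T)-e(S\cap T)\ \ge\ \mu.
\]
Then $S\cup T$ is a critical set with more than $t$ elements, which is impossible.

\medskip
\noindent\textbf{Step 2.} \emph{Every set of size $t$ is critical.}

Let $T$ be critical with $|T|=t$, and let $i\in T$ and $j\notin T$. Suppose that no critical set contains $j$ but not $i$, and transfer a small amount from $j$ to $i$. No critical set gains excess, the noncritical sets stay below $\mu$, and $T$ falls below $\mu$. So either the greatest excess decreases, or it remains $\mu$ with fewer critical sets. Both contradict the choice of $x$.

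Hence some critical set $S$ contains $j$ but not $i$. By Step~1, $S\triangle T=\{i,j\}$, so $(T\setminus\{i\})\cup\{j\}$ is critical. Every set of size $t$ is reached from $T$ by repeating such exchanges.

\medskip
\noindent\textbf{Step 3.} \emph{No value of $t$ is possible.}

If $2\le t\le n-2$, there are two sets of size $t$ whose symmetric difference has four elements. This contradicts Steps~1 and~2. If $t=1$ or $t=n-1$, then Step~2 and \eqref{eq:cond} give, respectively,
\begin{align*}
n\mu&=\sum_{i\in N}e(\{i\})=\sum_{i\in N}v(\{i\})-v(N)\le0,\\
n\mu&=\sum_{i\in N}e(N\setminus\{i\})=\sum_{i\in N}\bigl(x_i-M_i(v)\bigr)=v(N)-\sum_{i\in N}M_i(v)\le0.
\end{align*}
Each contradicts $\mu>0$. Therefore $x$ is in the core.
\end{proof}

\begin{remark}
An efficient allocation belongs to the \emph{prekernel} if, for all distinct $i$ and $j$, the greatest excess of a set containing $i$ but not $j$ equals that of a set containing $j$ but not $i$. We used the extremal choice of $x$ only to find the set $S$ in Step~2, and this equality supplies such a set as well. Hence, in a $3$-distant convex game satisfying \eqref{eq:cond}, the whole prekernel lies in the core.
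\end{remark}

\subsection{Finding a core allocation}

We now use Theorem~\ref{thm:main} to fix the payoffs one at a time. Let $(N,v)$ be a $3$-distant convex game with $n\ge2$ and a nonempty core. Put $N'=N\setminus\{n\}$ and $I=[v(\{n\}),M_n(v)]$; this interval is nonempty by \eqref{eq:box}. For a payment $\lambda\in I$ to player $n$, define the \emph{reduced game} $(N',v_\lambda)$ by
\[
v_\lambda(S)=\max\{v(S),\ v(S\cup\{n\})-\lambda\}\qquad\text{for }S\subseteq N'.
\]
Since $\lambda\in I$, we have $v_\lambda(\emptyset)=0$ and $v_\lambda(N')=v(N)-\lambda$.

\begin{lemma}\label{lem:reduced}
In this setting, the following hold for every $\lambda\in I$.
\begin{itemize}
\item[(a)] The game $(N',v_\lambda)$ is $3$-distant convex.
\item[(b)] A vector $y\in\mathbb{R}^{N'}$ is in the core of $(N',v_\lambda)$ if and only if $(y,\lambda)$ is in the core of $(N,v)$.
\item[(c)] If $\lambda=M_n(v)$, then $v_\lambda(S)=v(S)$ for all $S\subseteq N'$ with $|S|\le n-3$.
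\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $S,T\subseteq N'$ with $|S\triangle T|\ge3$. Choose $P,Q\subseteq\{n\}$ such that $v_\lambda(S)=v(S\cup P)-\lambda|P|$ and $v_\lambda(T)=v(T\cup Q)-\lambda|Q|$. The sets $S\cup P$ and $T\cup Q$ differ in at least three players, so \eqref{eq:convex} gives
\begin{align*}
v_\lambda(S)+v_\lambda(T)
&\le v\bigl((S\cup T)\cup(P\cup Q)\bigr)-\lambda|P\cup Q|\\
&\qquad+v\bigl((S\cap T)\cup(P\cap Q)\bigr)-\lambda|P\cap Q|\\
&\le v_\lambda(S\cup T)+v_\lambda(S\cap T).
\end{align*}

(b) The equation $y(N')=v_\lambda(N')$ says that $(y,\lambda)$ is efficient. The inequality $y(S)\ge v_\lambda(S)$ says that neither $S$ nor $S\cup\{n\}$ has positive excess at $(y,\lambda)$.

(c) The sets $S\cup\{n\}$ and $N'$ differ in $n-|S|\ge3$ players, so \eqref{eq:convex} gives $v(S\cup\{n\})-M_n(v)\le v(S)$.
\end{proof}

\subsubsection*{An algorithm}

The input is a $3$-distant convex game $(N,v)$ satisfying \eqref{eq:cond}. If $n=1$, return $v(N)$. Otherwise proceed as follows.
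\begin{itemize}
\item Step A: Put $\lambda=M_n(v)$. If $(N',v_\lambda)$ satisfies \eqref{eq:cond}, run the algorithm on it to obtain $y$, and return $(y,\lambda)$. If not, go to Step~B.
\item Step B: Let $\lambda$ be the largest number in $I$ for which $(N',v_\lambda)$ satisfies \eqref{eq:cond}. If the left inequality of \eqref{eq:cond} is an equality for this game, put $y_i=v_\lambda(\{i\})$ for all $i\in N'$. Otherwise put $y_i=M_i(v_\lambda)$ for all $i\in N'$. Return $(y,\lambda)$.
\end{itemize}

\begin{theorem}\label{thm:alg}
For every $3$-distant convex game satisfying \eqref{eq:cond}, the algorithm returns a core allocation. It can be carried out with $O(n^2)$ evaluations of $v$, arithmetic operations, and comparisons.
\end{theorem}

\begin{proof}
We prove correctness by induction on $n$, the case $n=1$ being clear. An allocation returned in Step~A is in the core by Lemma~\ref{lem:reduced}(a) and (b).

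Suppose that Step~B is reached. By Theorem~\ref{thm:main}, $(N,v)$ has a core allocation $x$. Then $x_n\in I$, and $(N',v_{x_n})$ has a nonempty core by Lemma~\ref{lem:reduced}(b), so it satisfies \eqref{eq:cond}. Since $v_\lambda$ is continuous in $\lambda$, the largest $\lambda$ required in Step~B exists. It is smaller than $M_n(v)$ because Step~A failed. Hence one of the two inequalities in \eqref{eq:cond} is an equality for $v_\lambda$, as otherwise $\lambda$ could be increased. By Lemma~\ref{lem:reduced}(a) and Theorem~\ref{thm:main}, $(N',v_\lambda)$ has a core allocation. The equality and \eqref{eq:box} force this allocation to be $y$. Thus $(y,\lambda)$ is in the core by Lemma~\ref{lem:reduced}(b).

It remains to count operations. By Lemma~\ref{lem:reduced}(c), the $m$-player game met in the recursion agrees with the original game on all sets of size at most $m-2$. We store its other $m+1$ values. Step~A, including the computation of the next stored values, then costs $O(m)$, and it is executed fewer than $n$ times. Step~B is executed at most once. There, \eqref{eq:cond} involves $O(m)$ values of the reduced game, each a maximum of two affine functions of $\lambda$. Their breakpoints cut $I$ into $O(m)$ intervals, on each of which \eqref{eq:cond} is a pair of linear inequalities in $\lambda$. Sorting the breakpoints and solving all these pairs costs $O(m^2)$. The total is $O(n^2)$.
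\end{proof}

\section{Conclusion}\label{sec:conclusion}

The core criterion of \citet{Bando2026a} follows from an exchange property of the largest coalitions of greatest excess, and the criterion in turn yields a quadratic algorithm. The number $3$ matters in Step~2, where it identifies the critical set containing $j$ but not $i$. If \eqref{eq:convex} is assumed only when $|S\triangle T|\ge k$ for some $k\ge4$, Step~1 places that set within distance $k-1$ of $T$ but no longer determines it. We do not settle that case, which \citet{Bando2026a} pose as an open problem.

\section*{AI disclosure}

This paper, including its proofs, was written by Claude, an AI model developed by Anthropic.

\end{document}
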